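\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HFS}{\operatorname{HFS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dheat}{d_{\mathrm{heat}}}

\title{Completeness of Heat Field Signatures:\\ From Unordered Features to Three-Dimensional Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heat Field Signatures (HFS) describe each point of a shape by the value, heat dimension and log-Hessian eigenvalues of an ambient heat field at a few scales, and then pool over the points. Positions, eigenvectors and neighborhood relations are all discarded. We prove that in two and three dimensions the pooled features nevertheless determine \emph{every} compactly supported density up to rigid motion. Six logarithmically spaced scales suffice, for almost every choice of the two endpoints, with no smoothness, asymmetry or genericity assumption on the density. In fact, non-congruent densities have mutually singular feature distributions. The same holds for every point cloud, curve and surface when the features are read at randomly perturbed points. It follows that a shared network with mean pooling on these features can represent any rigid-motion-invariant classification of densities, with arbitrarily small error on large samples. A restriction on the dimension is necessary: in $\R^n$, $n\ge6$, we exhibit non-congruent densities whose signatures agree at all scales. The main step of the proof is a rigidity theorem for two flat metrics that share a heat field.
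\end{abstract}

\section{Introduction}

An invariant descriptor is meant to forget the pose of a shape, and the basic question about it is whether it forgets anything else. If two different shapes have the same descriptor, no classifier built on it can separate them, however much data is available. Descriptors without this defect are called \emph{complete}.

\citet{wang2026hfs} recently proposed Heat Field Signatures. A shape $\mu$ in $\R^n$ is smoothed into the field
\[
u_\mu(y,t)=(4\pi t)^{-n/2}\int \exp\!\Big(-\frac{|y-x|^2}{4t}\Big)\,d\mu(x),
\]
a few rotation-invariant derivatives of $u_\mu$ are evaluated at each sample point at eight scales, and the resulting vectors are pooled. On several benchmarks this outperforms networks that see the raw coordinates. Its authors prove that one channel estimates the dimension of a smooth manifold. They also report that coordinate networks do better on tasks governed by rigid global shape, and they recommend HFS for tasks governed by local morphology. This leaves open whether global shape is present in the features at all.

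There is good reason to expect that it is not. The features do not say where a point lies, which points are adjacent, or how the principal directions at two points or two scales are related. The known complete invariants of three-dimensional data keep such relations, through message passing or through features indexed by pairs of points. For separately computed point features followed by pooling, the available guarantees concern generic inputs or special classes.

We show that the heat equation restores the missing relations. A coincidence between the features of two shapes produces two flat metrics on an open set that measure the same heat field in the same way. We prove that in dimensions two and three this forces the shapes to be congruent. For a typical shape the proof is short. The work lies in treating every shape.

The paper makes the following contributions.
\begin{itemize}[nosep,leftmargin=*]
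\item \textbf{Completeness at six scales} for all compactly supported densities in $\R^2$ and $\R^3$, and for all compactly supported measures read at perturbed points (Theorem~\ref{thm:main}).
\item \textbf{Completeness without perturbation}, using all scales, for measures whose supports lie in no algebraic hypersurface (Theorem~\ref{thm:all}).
\item \textbf{Universality of pooled classifiers} on HFS features of sampled clouds (Corollary~\ref{cor:learn}).
\item \textbf{Incompleteness in every dimension $n\ge6$}, by an explicit pair of densities (Theorem~\ref{thm:six}).
\end{itemize}

\section{Related Work}

\noindent\textbf{Complete invariants of point clouds.}\quad
Generic clouds are determined by their pairwise distances \citep{boutin2004}, but distance-based message passing is incomplete in $\R^3$ \citep{pozdnyakov2022}. Completeness for all finite clouds is achieved by features indexed by tuples of points \citep{widdowson2023,dellerose2023}, and most recently by vector-valued message passing that projects the cloud onto local frames \citep{dym2026}. These results treat exact finite clouds and do not give injectivity in the limit of infinitely many points. We study that limit, for a fixed feature vector and no message passing. Neither kind of result contains the other.

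\medskip\noindent\textbf{Distance profiles.}\quad
The function $u_\mu(y,\cdot)$ is equivalent to the distribution of distances from $y$. The law of these profiles gives a lower bound for the Gromov--Wasserstein distance that can vanish on non-isomorphic spaces \citep{memoli2011}. \citet{memoli2022} study its injectivity on special classes, including plane curves under a smooth matching. \citet{hur2026} obtain a complete invariant of compact metric measure spaces from joint profiles at pairs of reference points. Our result needs one reference point at a time and finitely many numbers per point, but is specific to $\R^2$ and $\R^3$.

\medskip\noindent\textbf{Heat kernels and differential signatures.}\quad
The closest result in spirit is the informative theorem of \citet{sun2009}: a homeomorphism that preserves the intrinsic Heat Kernel Signature at all times is an isometry, provided the Laplace spectra are simple. We assume neither a matching nor a spectral condition. Uniqueness theorems for spherical means and heat sources use sensors at known positions \citep{agranovsky1996,jin2026}. Invariant Gaussian derivatives are classical in scale space \citep{florack1993}. Passing from overlapping invariants to a local matching is the idea behind Cartan's signature method \citep{olver1995,calabi1998}. That method also records derivatives of the invariants along a moving frame, which HFS does not supply.

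\medskip\noindent\textbf{Geometric tools.}\quad
The totally geodesic null surfaces in Appendix~\ref{app:cone} are those of Einstein--Weyl geometry \citep{hitchin1982}. Our estimate for them is a holomorphic form of the Lipschitz regularity of codimension-one geodesic foliations; see \citet{zeghib1999}. Reducing an analytic family of measurements to finitely many generic ones is a familiar device \citep{amir2023}. The six-dimensional example uses an isoparametric family found by \citet{cartan1940}.

\section{Completeness of Heat Field Signatures}

\subsection{Overview}

The proof follows the chain
\[
\text{overlapping features}\longrightarrow\text{local matching}\longrightarrow\text{two flat metrics}\longrightarrow\text{rigid motion}.
\]
The two metrics assign the same length to the differential of the heat field at every scale. If they differ, the gradients at a point must stay on a quadric cone as the scale varies. When the cone is degenerate, the gradients span at most a plane, and a harmonic polynomial together with the Hessian eigenvalues supplies the missing direction. The nondegenerate case cannot be dismissed on local grounds, since the gradients of an anisotropic Gaussian do lie on such cones. We exclude it by using compact support and continuing the field to complex positions and scales.

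\subsection{Heat Field and Pooled Signatures}

A \emph{shape} is a compactly supported Borel probability measure on $\R^n$. A point cloud is identified with its empirical measure, so our field is that of \citet{wang2026hfs} divided by the number of points. Shapes are \emph{congruent} if they differ by a rigid motion, reflections included. Put
\[
\dheat=n+2t\,\partial_t\log u_\mu,\qquad \tau=t\,\partial_t\dheat,\qquad Q=\nabla_y^2\log u_\mu,
\]
and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $Q$. Fix $T$. A \emph{schedule} is a pair $0<t_{\min}<t_{\max}$, with scales $t_a=t_{\min}(t_{\max}/t_{\min})^{(a-1)/(T-1)}$. The per-point feature of \citet{wang2026hfs} is
\[
\phi_\mu(y)=\big[\phi_\mu(y,t_a)\big]_{a=1}^T,\qquad
\phi_\mu(y,t)=\big[u_\mu,\ \dheat,\ \tau,\ 2t\lambda_1,\dots,2t\lambda_n\big](y,t).
\]
For a probability measure $\nu$ of \emph{probe points}, let $\HFS(\mu;\nu)$ be the law of $\phi_\mu(y)$ when $y\sim\nu$. Pooling over the shape's own points has access to $\HFS(\mu):=\HFS(\mu;\mu)$.

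We call $\nu$ \emph{diffuse} if it gives no mass to the zero set of any nonzero real-analytic function on any ball. Every measure with a density is diffuse.

\subsection{Main Results}

\paragraph{Completeness: informal statement.}
In the plane and in space, two different shapes almost never produce the same feature vector, wherever the two vectors are measured.

\begin{theorem}[Completeness at six scales]\label{thm:main}
Let $n\in\{2,3\}$ and $T\ge6$, and let $\mu$ be any shape in $\R^n$. For all schedules outside a Lebesgue-null set that depends only on $\mu$ and $T$, the following holds. If $\mu'$ is any shape not congruent to $\mu$, and $\nu,\nu'$ are diffuse, then
\[
\HFS(\mu;\nu)\quad\text{and}\quad\HFS(\mu';\nu')\quad\text{are mutually singular.}
\]
In particular, if $\mu$ and $\mu'$ have densities, then $\HFS(\mu)=\HFS(\mu')$ if and only if they are congruent.
\end{theorem}

One schedule works against all competitors $\mu'$ at once. Taking $\nu=\mu*\eta$ and $\nu'=\mu'*\eta$, for a noise density $\eta$ of arbitrarily small width, covers all finite clouds, curves, surfaces and mixed-dimensional sets. The theorem also holds if both fields are computed after adding the same isotropic Gaussian noise to the shapes, since this only shifts the scales (see Lemma~\ref{lem:sample}).

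With all scales available, much thinner sets of probes suffice.

\begin{theorem}[Completeness at all scales]\label{thm:all}
Let $n\in\{2,3\}$, let $\mu,\mu'$ be shapes, and let $E,E'\subset\R^n$ be sets, neither contained in the zero set of a nonzero polynomial. If
\[
\{\phi_\mu(y,\cdot):y\in E\}=\{\phi_{\mu'}(y',\cdot):y'\in E'\}
\]
as sets of functions of $t>0$, then $\mu$ and $\mu'$ are congruent.
\end{theorem}

Here $E$ and $E'$ may be the supports, or arbitrarily small pieces of them, as long as they satisfy no polynomial equation.

Both theorems use only the real-analytic quantities
\[
\sigma_\mu(y,t)=\big(\log u_\mu,\ |\nabla\log u_\mu|^2,\ \tr Q,\ \tr Q^2\big).
\]
These are functions of $\phi_\mu(y,t)$, because the heat equation gives $|\nabla\log u_\mu|^2=(\dheat-n)/(2t)-\tr Q$. Appendix~\ref{app:match} reduces both theorems to the following statement, whose proof occupies the rest of Appendices~\ref{app:rigid} and~\ref{app:cone}.

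\begin{theorem}[Local rigidity]\label{thm:local}
Let $n\in\{2,3\}$ and $T\ge6$, and let $\mu$ be a shape. Almost every schedule has the following property. Suppose $\mu'$ is a shape and $\Psi$ is a real-analytic diffeomorphism between nonempty open subsets $U,U'$ of $\R^n$ with
\[
\sigma_{\mu'}(\Psi(y),t_a)=\sigma_\mu(y,t_a)\qquad(y\in U,\ 1\le a\le T).
\]
Then $\mu'$ is congruent to $\mu$.
\end{theorem}

\section{Consequences and Limits}\label{sec:cons}

\subsection{Classification}

The learned variant HFS-full applies a shared multilayer perceptron (MLP) to each feature vector, pools, and classifies. Completeness shows that this design has no approximation barrier.

\begin{corollary}[Universality on sampled clouds]\label{cor:learn}
Let $n\in\{2,3\}$ and $T\ge6$. Let $\mu$ be a random shape that almost surely has a density, and let $Y(\mu)$ be a measurable, congruence-invariant label with finitely many values. Given $\mu$, draw $X=\{x_1,\dots,x_m\}$ independently from $\mu$. For almost every schedule and every $\varepsilon>0$ there are MLPs $M_1,M_2$, independent of $m$, such that the classifier
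\[
X\longmapsto \arg\max M_2\Big(\frac1m\sum_{i=1}^m M_1(\phi_X(x_i))\Big)
\]
returns $Y(\mu)$ with probability at least $1-\varepsilon$ for all large $m$.
\end{corollary}

\subsection{Higher Dimensions: Where Completeness Fails}

\begin{theorem}[Incompleteness from dimension six]\label{thm:six}
On $\R^6=\C^3$ let $h(z)=2|z_1^2+z_2^2+z_3^2|^2-|z|^4$. The densities proportional to $1+h$ and $1-h$ on the unit ball are not congruent, but they have the same $\HFS$ for every $T$ and every schedule. Such pairs exist in $\R^n$ for all $n\ge6$.
\end{theorem}

Corollary~\ref{cor:learn} and Theorem~\ref{thm:six} are proved in Appendix~\ref{app:cons}.

\subsection{Discussion}

The eigenvalues cannot be dropped from Theorem~\ref{thm:main}. The densities proportional to $1+y_1$ and $1+y_1/2$ on the unit ball have fields $a+by_1$ and $a+by_1/2$, where $a,b$ depend on $|y|$ and $t$. The channels $u,\dheat,\tau$ agree whenever $|y'|=|y|$ and $y_1'=2y_1$, so their laws are not mutually singular.

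The results have a definite scope. They concern the whole feature distribution under a schedule shared by the shapes. The implementation of \citet{wang2026hfs} adapts the endpoints to each cloud, and its closed-form variants keep only a few statistics of that distribution. We prove no stability rate. We also do not settle whether every noise-free finite cloud, or every measure on an algebraic surface, is determined by the features at its own points.

\section{Conclusion}

In the dimensions where they are used, pooled heat field features determine every density up to rigid motion. When they underperform on densities distinguished by global shape, the cause must therefore lie in sampling, conditioning, scale selection or the readout. From dimension six on, the features themselves lose information. Dimensions four and five remain open, as does the question of whether the exceptional set of schedules is empty.

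\begin{thebibliography}{99}\small
\bibitem[Agranovsky and Quinto(1996)]{agranovsky1996} M.~Agranovsky and E.~T. Quinto. Injectivity sets for the Radon transform over circles and complete systems of radial functions. \emph{J. Funct. Anal.}, 139, 1996.
\bibitem[Amir et~al.(2023)]{amir2023} T.~Amir, S.~Gortler, I.~Avni, R.~Ravina, and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}, 2023.
\bibitem[Boutin and Kemper(2004)]{boutin2004} M.~Boutin and G.~Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. \emph{Adv. Appl. Math.}, 32, 2004.
\bibitem[Calabi et~al.(1998)]{calabi1998} E.~Calabi, P.~Olver, C.~Shakiban, A.~Tannenbaum, and S.~Haker. Differential and numerically invariant signature curves applied to object recognition. \emph{Int. J. Comput. Vis.}, 26, 1998.
\bibitem[Cartan(1940)]{cartan1940} \'E.~Cartan. Sur des familles d'hypersurfaces isoparam\'etriques des espaces sph\'eriques \`a 5 et \`a 9 dimensions. \emph{Rev. Univ. Nac. Tucum\'an A}, 1, 1940.
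\bibitem[Delle~Rose et~al.(2023)]{dellerose2023} V.~Delle Rose, A.~Kozachinskiy, C.~Rojas, M.~Petrache, and P.~Barcel\'o. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. \emph{NeurIPS}, 2023.
\bibitem[Dym et~al.(2026)]{dym2026} N.~Dym, T.~Amir, G.~C. Dang, and C.~Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.
\bibitem[Florack et~al.(1993)]{florack1993} L.~Florack, B.~ter Haar Romeny, J.~Koenderink, and M.~Viergever. Cartesian differential invariants in scale-space. \emph{J. Math. Imaging Vis.}, 3, 1993.
\bibitem[Hitchin(1982)]{hitchin1982} N.~Hitchin. Complex manifolds and Einstein's equations. In \emph{Twistor Geometry and Non-Linear Systems}, Lecture Notes in Math. 970, 1982.
\bibitem[Hur et~al.(2026)]{hur2026} Y.~Hur, Y.~Khoo, and J.~Wang. Distance profile distance hierarchy for Gromov--Wasserstein. arXiv:2612.37398, 2026.
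\bibitem[Jin and Zhou(2026)]{jin2026} B.~Jin and Z.~Zhou. On the unique identification of finitely many radial heat sources. arXiv:2611.30686, 2026.
\bibitem[M\'emoli(2011)]{memoli2011} F.~M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.}, 11, 2011.
\bibitem[M\'emoli and Needham(2022)]{memoli2022} F.~M\'emoli and T.~Needham. Distance distributions and inverse problems for metric measure spaces. \emph{Stud. Appl. Math.}, 149, 2022. arXiv:1810.09646.
\bibitem[Olver(1995)]{olver1995} P.~Olver. \emph{Equivalence, Invariants, and Symmetry}. Cambridge University Press, 1995.
\bibitem[Pozdnyakov and Ceriotti(2022)]{pozdnyakov2022} S.~Pozdnyakov and M.~Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. \emph{Mach. Learn.: Sci. Technol.}, 3, 2022.
\bibitem[Sun et~al.(2009)]{sun2009} J.~Sun, M.~Ovsjanikov, and L.~Guibas. A concise and provably informative multi-scale signature based on heat diffusion. \emph{Comput. Graph. Forum}, 28, 2009.
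\bibitem[Wang et~al.(2026)]{wang2026hfs} Y.~Wang, Y.~Tian, and B.~Coskunuzer. Heat field signatures: From point clouds to smooth geometry. arXiv:2609.07975, 2026.
\bibitem[Widdowson and Kurlin(2023)]{widdowson2023} D.~Widdowson and V.~Kurlin. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. \emph{CVPR}, 2023.
\bibitem[Zeghib(1999)]{zeghib1999} A.~Zeghib. Geodesic foliations in Lorentz 3-manifolds. \emph{Comment. Math. Helv.}, 74, 1999.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Local Rigidity: Details and Proofs}\label{app:rigid}

\subsection{Notation and Scale Choice}

Translate $\mu$ to have mean zero, and let its support lie in $\{|x|\le R\}$. The dot product is extended bilinearly to $\C^n$. Put $s=1/(4t)$, $s_a=1/(4t_a)$, $\rho=y\cdot y$, and
\[
w=w_s(y)=\int e^{-s(y-x)\cdot(y-x)}d\mu(x)=(\pi/s)^{n/2}u_\mu(y,t).
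\]
The integral is entire in $(y,s)\in\C^{n+1}$. The operators $d,\nabla,\Delta$ act on the space variable only. With $f=\log w$ and $G=\nabla f\cdot\nabla f$, the heat equation reads
\begin{equation}\label{eq:heat}
A:=\frac{\Delta w}{w}=\Delta f+G=-4s^2\partial_sf-2ns .
\end{equation}
Hence the polynomials in the expansion $w_s=\sum_{k\ge0}s^kP_k$ satisfy
\begin{equation}\label{eq:taylor}
P_0=1,\qquad P_1=-\rho+\text{const},\qquad \Delta P_{k+1}=-(4k+2n)P_k .
\end{equation}
Let $w'$ be the field of $\mu'$. Analyticity and the injectivity of Gaussian convolution give the following fact.
\begin{itemize}
\item[(U)] If $w'_s\circ O=w_s$ on a nonempty open set, for one $s>0$ and a rigid motion $O$, then $\mu'=O_\#\mu$.
\end{itemize}
Define
\[
V_y=\operatorname{span}\{\nabla w_s(y):s>0\}=\operatorname{span}\{\nabla P_k(y):k\ge1\}\ \ni\ y .
\]
The \emph{rank} of $\mu$ is $\max_y\dim V_y$. It is attained on a dense open set.

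\begin{lemma}[Sampling the scales]\label{lem:sample}
Let $U_0\subset\R^n$ be open and connected, and let $v:U_0\times(0,\infty)\to\R^N$ be real-analytic, with $N\le T$. Let $k=\max_y\dim\operatorname{span}\{v(y,s):s>0\}$. For almost every schedule, the vectors $v(y,s_1),\dots,v(y,s_T)$ span a space of dimension $k$ for all $y$ in a dense open subset of $U_0$. At such $y$, a linear relation satisfied by $v(y,s)$ at the sampled scales holds at all scales. The same is true with $s_a=1/(4(t_a+t_0))$ for a fixed $t_0>0$.
\end{lemma}

\begin{proof}
We may assume $k\ge1$. Choose $y_0$ and $k$ components $v_i$ of $v(y_0,\cdot)$ that are linearly independent, and regard them as functions of $x=\log t$. Their Wronskian $\mathcal W$ is nonzero at some $x$. Taking finite differences of columns,
\[
\det\big[v_i(x+(a-1)\delta)\big]_{i,a\le k}=\delta^{k(k-1)/2}\big(\mathcal W(x)+o(1)\big)\qquad(\delta\to0).
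\]
So this determinant is a nonzero analytic function of the schedule, and it vanishes only on a null set. For any other schedule, the same minor is a nonzero analytic function of $y$.
\end{proof}

The schedule enters the proof only through this lemma. We apply it to at most countably many maps, each determined by $\mu$ alone, and discard the union of the null sets. The first two maps are $\nabla w$ and the symmetric tensor $\nabla w\otimes\nabla w$, which has at most six components.

\begin{lemma}[Poles]\label{lem:pole}
Let $F\not\equiv0$ be a holomorphic function and $X$ a holomorphic vector field on a domain in $\C^N$. Then $XF/F$ has at most simple poles. If it is not holomorphic, then $X(XF/F)$ has a double pole, and $XF/F$ is not of the form $X\psi$ with $\psi$ meromorphic.
\end{lemma}

\begin{proof}
Near a generic point of a component of $\{F=0\}$, write $F=z^kF_0$ with $z$ a coordinate and $F_0\neq0$. Then $XF/F=k\,Xz/z+XF_0/F_0$. A meromorphic function with no poles in codimension one is holomorphic. So if $XF/F$ is not holomorphic, then $Xz\ne0$ at generic points of some component. There $X$ raises the order of any pole by exactly one and creates no pole from a regular function.
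\end{proof}

\subsection{From Unordered Features to a Local Matching}\label{app:match}

Two analytic submersions from open subsets of $\R^n$ to the same manifold, taking a common value, differ locally by an analytic diffeomorphism. To apply Theorem~\ref{thm:local}, it therefore suffices to produce two such submersions.

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:local}]
Let $\Phi(y)=[\sigma_\mu(y,t_a)]_a$, and define $\Phi'$ likewise. If the two feature laws are not mutually singular, neither are $\Phi_\#\nu$ and $\Phi'_\#\nu'$. Disintegrating over their common part gives a nonzero measure $\pi$ on $\{(y,y'):\Phi(y)=\Phi'(y')\}$ whose marginals are at most $\nu$ and $\nu'$.

Since $\nu,\nu'$ are diffuse, the support of $\pi$ contains a point $(y_0,y_0')$ at which both maps have their maximal rank. Near these points the maps are submersions onto germs of analytic submanifolds $M,M'$ at $\Phi(y_0)$. If an analytic germ $\psi$ vanishes on $M'$, then $\psi\circ\Phi$ vanishes on a set of positive $\nu$-measure in a small ball about $y_0$, and hence on the whole ball. Thus $M\subset M'$, and by symmetry $M=M'$. Theorem~\ref{thm:local} shows that $\mu$ and $\mu'$ are congruent. Conversely, congruent shapes have the same $\HFS$ because the features are invariant.
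\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all} from Theorem~\ref{thm:local}]
The functions $f,G,\Delta f,|\nabla^2f|^2$ are analytic in $s\in\R$, and their Taylor coefficients at $s=0$ are polynomials in $y$. By Hilbert's basis theorem, finitely many of these coefficients form polynomial maps $\Phi,\Phi'$ such that $\Phi(y)=\Phi'(y')$ if and only if $\sigma_\mu(y,\cdot)=\sigma_{\mu'}(y',\cdot)$.

The set $\Phi(E)=\Phi'(E')$ is Zariski dense in both images. The images therefore have the same Zariski closure $\mathcal S$, an irreducible variety whose dimension $k$ is the maximal rank of each map. The singular points of $\mathcal S$, and the values taken by either map at points of rank less than $k$, form a semialgebraic set of dimension less than $k$. Some point of $\Phi(E)$ avoids this set. Near its preimages both maps are submersions to $\mathcal S$. Apply Theorem~\ref{thm:local} with $T=6$ and any schedule for which it holds.
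\end{proof}

\subsection{Two Flat Metrics}\label{app:two}

We now prove Theorem~\ref{thm:local}, shrinking $U$ freely. Let $\langle\cdot,\cdot\rangle'$ and $\Delta'$ be the inner product on covectors and the Laplacian of the Euclidean metric pulled back by $\Psi$. Write
\[
\widetilde B=\langle\cdot,\cdot\rangle-\langle\cdot,\cdot\rangle',\qquad
\Delta-\Delta'=\widetilde B^{ij}\partial_i\partial_j-\widetilde W^i\partial_i ,
\]
with summation over repeated indices. By hypothesis, at each sampled scale,
\begin{equation}\label{eq:hyp}
\widetilde B(dw,dw)=0,\qquad (\Delta-\Delta')w=0,\qquad |\nabla^2f|^2\text{ is the same in both metrics.}
\end{equation}
By Lemma~\ref{lem:sample}, the first equation holds for all $s$, and the sampled gradients span $V_y$. If $\widetilde B=0$ on an open set, then $\Psi$ is locally a rigid motion, and (U) finishes the proof.

We will use Bochner's identity for a flat metric,
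\begin{equation}\label{eq:bochner}
\tfrac12\Delta|\nabla g|^2=|\nabla^2g|^2+\langle dg,d\Delta g\rangle .
\end{equation}
It has the following consequence.
\begin{itemize}
\item[(C)] If $\langle d\rho,d\rho\rangle'=4\rho$ and $\Delta'\rho=2n$, then $|\Psi(y)|=|y|$ after a translation of $\mu'$.
\end{itemize}
Indeed, the Hessian of $\rho\circ\Psi^{-1}$ has trace $2n$ and, by \eqref{eq:bochner}, squared norm $4n$. Equality in the Cauchy--Schwarz inequality makes it $2I$. So $\rho\circ\Psi^{-1}=|y'-c|^2+c_0$, and the gradient condition gives $c_0=0$.

\paragraph{Rank one.}
Here $w_{s_1}$ is radial and nonconstant, so on a smaller open set $\rho$ is a function of $w_{s_1}$. By \eqref{eq:hyp} and the chain rule, (C) applies. Then $w'_{s_1}=w_{s_1}$ on $\Psi(U)$, and (U) applies.

\subsection{Rank Two}

An analytic curve that spans a plane does not lie in a union of two lines through the origin. Hence $\widetilde B$ vanishes on $V_y$. This completes the proof for $n=2$, so let $n=3$.

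Let $P_\alpha$ be the first non-radial coefficient in \eqref{eq:taylor}, and let $h$ be $P_\alpha$ minus its average over rotations. Then $h$ is a non-radial polynomial, and it is harmonic because $\Delta P_\alpha$ is radial. On a dense open set $y$ and $\nabla h$ form a basis of $V_y$. Locally, therefore,
\begin{equation}\label{eq:Theta}
w_s=\Theta(\rho,h,s),\qquad \Theta_h=s^\alpha+O(s^{\alpha+1}).
\end{equation}
Since $\widetilde B$ vanishes on $V_y$, the second equation in \eqref{eq:hyp} becomes $\Theta_\rho(\Delta-\Delta')\rho+\Theta_h(\Delta-\Delta')h=0$. The sampled pairs $(\Theta_\rho,\Theta_h)$ span $\R^2$, so $\Delta'\rho=6$ and $\Delta'h=0$. Thus \emph{the two metrics give the same Laplacians, and the same inner products of differentials, to all functions of $(\rho,h)$}.

By (C) we may assume $|y'|=|y|$, where $y'=\Psi(y)$. The function $h'=h\circ\Psi^{-1}$ is harmonic, and
\[
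p:=y\cdot\nabla h=y'\cdot\nabla h',\qquad q:=|\nabla h|^2=|\nabla h'|^2 .
\]
With $H=\nabla^2h$ we have
\begin{equation}\label{eq:pq}
\nabla p=\nabla h+Hy,\qquad \nabla q=2H\nabla h,
\end{equation}
and the same formulas hold on the primed side, with $H'=\nabla^2h'$.

\paragraph{Case 1: $\nabla p$ and $\nabla q$ are everywhere orthogonal to $y\times\nabla h$.}
Then $p$ and $q$ are functions of $(\rho,h)$, and the operator $y\cdot\nabla$ preserves such functions. On a sphere about the origin, the squared tangential gradient of $h$ is $q-p^2/\rho$, and its spherical Laplacian is $-(y\cdot\nabla p+p)/\rho$. Both depend only on $h$. The level curves of $h$ on the sphere are therefore equidistant and have constant geodesic curvature, so they are arcs of coaxial circles. Dilations permute the level curves of $(\rho,h)$, so nearby spheres have the same axis.

Consequently $r=|y|$ and the polar angle $\vartheta$ from this axis are local coordinates on the $(\rho,h)$-plane. The same argument for $h'$ gives coordinates $(r,\vartheta')$ on that plane. Comparing inner products shows that $d\vartheta'$ is orthogonal to $dr$ and has length $1/r$. So $d\vartheta'=d\vartheta$, after reversing an axis if necessary. Comparing Laplacians gives $\cot\vartheta'=\cot\vartheta$, so $\vartheta'=\vartheta$. Thus $w_{s_1}$ and $w'_{s_1}$ are locally the same function of radius and polar angle. Apply (U) to an orthogonal map that carries the first axis to the second and some $y\in U$ to $\Psi(y)$.

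\paragraph{Case 2: $y,\nabla h,\nabla p,\nabla q$ span $\R^3$ on a dense open set.}
Since these fields are polynomial, this is the only other case. Let $U_*$ be the set where they span and $y\times\nabla h\ne0$, and let $N$ be the unit vector along $y\times\nabla h$. By \eqref{eq:pq}, the projection of $HN$ to $V_y$ is nonzero on $U_*$. Let $e$ be its unit direction, and let $e^\perp\in V_y$ be a unit vector orthogonal to $e$. Thus $H(e^\perp,N)=0$.

At $y\in U\cap U_*$, choose an orthogonal matrix $O$ with $Oy=y'$ and $O\nabla h=\nabla h'$. Put $D=O^\top H'O-H$, a traceless symmetric matrix. We will show that $O$ can be chosen with $D=0$. Then, by \eqref{eq:pq}, the covectors $d\rho,dh,dp,dq$ have the same Gram matrix in both metrics. They span, so $\widetilde B=0$, as required.

\emph{Step 1: $De^\perp=0$.}
By \eqref{eq:heat}, the function
\[
\Delta w=4\rho\,\Theta_{\rho\rho}+6\Theta_\rho+4p\,\Theta_{\rho h}+q\,\Theta_{hh}
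\]
depends only on $(\rho,h,s)$. This is an identity among $\rho,h,p,q$, so it also holds on the primed side, for every $s$. Its gradient, by \eqref{eq:pq}, has the form
\[
H\big(2\Theta_{\rho h}\,y+\Theta_{hh}\nabla h\big)=c_1y+c_2\nabla h,
\]
where $c_1,c_2$ are functions of $(\rho,h,p,q,s)$, the same on both sides. The vector in parentheses is $\nabla\Theta_h\in V_y$. It follows that $D\nabla\Theta_h=0$. Pairing with $N$ also gives
\begin{equation}\label{eq:eTheta}
e\cdot\nabla\Theta_h=0 .
\end{equation}
For fixed $s>0$, the function $\Theta_h$ is not equal to a constant $c$ on any open set. Otherwise $Xw_s=c\,Xh$ on $\R^3$ for every infinitesimal rotation $X$. The left side decays and the right side is a polynomial, so both vanish, and $\mu$ would be radial by (U). Hence $\nabla\Theta_h$ is a nonzero multiple of $e^\perp$ on a dense open set, where $De^\perp=0$.

\emph{Step 2: the remaining entries.}
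The chain rule gives $\nabla^2f=2f_\rho I+f_hH+S$, where $S$ is a combination of tensor products of $y$ and $\nabla h$. In particular $SN=0$. At a sampled scale, the corresponding Hessian for $\mu'$, conjugated by $O$, is $\nabla^2f+f_hD$. The last condition in \eqref{eq:hyp} therefore reads
\[
f_h^2\,\big(|H+D|^2-|H|^2\big)+2f_h\,S(e,e)\,D(e,e)=0 .
\]
In Step 3 we show that every open subset of $U_*$ contains a point where $f_h$ and $S(e,e)$ are linearly independent functions of $s$. Apply Lemma~\ref{lem:sample} to $(f_h^2,f_hS(e,e))$ on each component of $U_*$. It gives $D(e,e)=0$ and $|H+D|=|H|$ on a dense open set. Since $D$ is traceless and kills $e^\perp$, the matrices $H+D$ and $H$ can differ only in the sign of the $(e,N)$ entry. If they do, compose $O$ with the reflection in $V_y$. As $H(e^\perp,N)=0$, this makes $D=0$.

\emph{Step 3: independence.}
This step involves only $\mu$, as does \eqref{eq:eTheta}. Suppose the two functions are dependent at every point of a ball. By \eqref{eq:Theta}, $S(e,e)=c(y)f_h$ with $c$ analytic. Regard $e$ as a vector field. Then
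\[
e(ef)=\nabla^2f(e,e)+(\nabla_ee)f=Yf
\]
for an analytic vector field $Y$ that does not depend on $s$. This identity extends to $y$ in a small complex ball and all $s\in\C$. Its right side $Yw/w$ has at most simple poles, so $ef=ew/w$ is holomorphic by Lemma~\ref{lem:pole}.

If $y_1,y_2$ lie on an integral curve of $e$, the functions $s\mapsto w_s(y_i)$ thus have the same zeros, with multiplicity. They are entire of exponential type. By Hadamard's factorization theorem and \eqref{eq:taylor}, their ratio is $\exp(-s(\rho(y_1)-\rho(y_2)))$. Differentiating along the curve,
\[
(e\rho)(\Theta_\rho+s\Theta)+(eh)\,\Theta_h=0 .
\]
Here $e\rho\neq0$, since otherwise $eh\ne0$ and $\Theta_h$ would vanish for all $s$. So $\Theta_\rho+s\Theta+\kappa\Theta_h=0$ with $\kappa=eh/e\rho$. The function $\kappa$ is independent of $s$, and this equation shows that it depends only on $(\rho,h)$. Differentiate in $h$ and use \eqref{eq:eTheta}, which says $\Theta_{\rho h}+\kappa\Theta_{hh}=0$. We obtain $(s+\kappa_h)\Theta_h=0$ for all $s$, contradicting \eqref{eq:Theta}.

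\subsection{Rank Three}

Suppose that $\widetilde B\ne0$ on an open set. We derive a contradiction.

At a point with $V_y=\R^3$, a nonzero quadratic form that vanishes on all $dw_s(y)$ is nondegenerate. Indeed, a degenerate form in three variables is a product of two complex linear forms, and by analyticity one factor would vanish for all $s$. A real pencil of $3\times3$ matrices always contains a singular one, so such a form is also unique up to scale.

The conditions on the form, obtained by expanding in $s$, are linear equations with coefficients polynomial in $y$. They have a nonzero solution on an open set, so they have a nonzero polynomial solution. Fix one, $B(y)$, depending only on $\mu$. After shrinking $U$ we have $\widetilde B=cB$ with $c\ne0$, and $\det B\neq0$.

By \eqref{eq:hyp}, $B^{ij}w_{ij}=c^{-1}\widetilde W^iw_i$ at the sampled scales. By Lemma~\ref{lem:sample}, applied to $(\nabla w,B^{ij}w_{ij})$, this holds at all scales. It then holds for every $P_k$, and Cramer's rule shows that $W=c^{-1}\widetilde W$ is a rational vector field determined by $\mu$ and $B$. With $L=B^{ij}\partial_i\partial_j-W^i\partial_i$ we have $\Delta-\Delta'=cL$ on $U$, and, identically in $(y,s)$,
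\begin{equation}\label{eq:cone}
B(dw,dw)=0,\qquad Lw=0 .
\end{equation}
The next two propositions are proved in Appendix~\ref{app:cone}. In both, $\mu$ is a shape of rank three satisfying \eqref{eq:cone}, where $B$ is a real symmetric polynomial matrix with $\det B\not\equiv0$ and $W$ is rational.

\begin{proposition}\label{prop:A}
$B(df,dG)\equiv0$.
\end{proposition}

\begin{proposition}\label{prop:B}
$LG\not\equiv0$.
\end{proposition}

At a sampled scale, $G$, $\Delta f$ and $|\nabla^2f|^2$ are the same in both metrics. Subtracting the two forms of \eqref{eq:bochner} and dividing by $c$ gives
\[
\tfrac12LG=B(df,d\Delta f)=B(df,dA)-B(df,dG).
\]
The first term vanishes by \eqref{eq:heat} and the $s$-derivative of $B(df,df)=0$. The second vanishes by Proposition~\ref{prop:A}. So $LG=0$ on $U$ at the sampled scales. Lemma~\ref{lem:sample}, applied to $LG$ with the denominators of $W$ cleared, gives $LG\equiv0$. This contradicts Proposition~\ref{prop:B} and proves Theorem~\ref{thm:local}.\qed

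\section{Heat Gradients on a Quadric Cone}\label{app:cone}

\subsection{Complex Scales: Proof of Proposition~\ref{prop:A}}

Define the cubic form $C_y(\theta)=(\partial_kB^{ij})(y)\,\theta_i\theta_j\theta_k$. Differentiating the first equation in \eqref{eq:cone} gives
\begin{equation}\label{eq:d1}
2B^{ij}w_jw_{ik}=-(\partial_kB^{ij})w_iw_j .
\end{equation}
Contracting with $w_k$ shows that $w^3B(df,dG)=-C(dw)$. So we must prove $C(dw)\equiv0$.

Let $\Omega\subset\C^3$ be the connected dense open set where $\det B$ and the denominators of $W$ are nonzero. Write $\|\cdot\|$ for the Hermitian norm. All $O(\cdot)$ bounds in Steps 1--3 are locally uniform in $y\in\Omega$ and \emph{uniform in $s\in\C\setminus\{0\}$}. We use two facts about the field. Compact support gives
\begin{equation}\label{eq:upper}
\|dw_s(y)\|\le2|s|(\|y\|+R)\exp\!\big(-\operatorname{Re}(s\,y\cdot y)+|s|(2R\|y\|+R^2)\big).
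\end{equation}
Also $\int_{\R^3}w_s(s^{-1/2}x)\,dx=\pi^{3/2}$, because a Gaussian integral is unchanged by a complex shift. Integration by parts turns this into
\begin{equation}\label{eq:lower}
\int_{\R^3}(y\cdot\nabla w_s)\big|_{y=s^{-1/2}x}\,dx=-3\pi^{3/2}.
\end{equation}
In particular $w_s$ is nonconstant for $s\ne0$.

\paragraph{Step 1: level sets are totally geodesic for a fixed connection.}
Let $\widehat\nabla$ be the Levi-Civita connection of the holomorphic metric $b=B^{-1}$ on $\Omega$, and let $\widehat H=\widehat\nabla dw$. The equation $Lw=0$ says that $\tr_b\widehat H=dw(\widehat W)$ for a holomorphic vector field $\widehat W$ independent of $s$.

Where $dw\neq0$, the vector $\ell=B\,dw$ is $b$-null, and its $b$-orthogonal complement is $\ker dw$. Write $\ker dw=\operatorname{span}(\ell,e)$ with $b(e,e)=1$. Differentiating $B(dw,dw)=0$ gives $\widehat H(\ell,\cdot)=0$. Complete the basis by a null vector $\ell^*$ with $b(\ell^*,e)=0$ and $b(\ell^*,\ell)=1$. Then
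\[
\tr_b\widehat H=2\widehat H(\ell,\ell^*)+\widehat H(e,e)=\widehat H(e,e).
\]
Hence $\widehat H=dw(\widehat W)\,b$ on $\ker dw$. For the torsion-free connection $\mathcal D_XY=\widehat\nabla_XY+b(X,Y)\widehat W$, this says that $\mathcal D\,dw$ vanishes on $\ker dw\times\ker dw$. Consequently
\begin{equation}\label{eq:tt}
\nabla^2w(v,v')=O(\|dw\|)\qquad\text{for unit vectors }v,v'\in\ker dw .
\end{equation}
Moreover, $w$ is constant along any complex $\mathcal D$-geodesic that starts at a noncritical point with velocity in $\ker dw$. This holds near the starting point because the level set is totally geodesic, and then on the whole geodesic disc by the identity theorem.

\paragraph{Step 2: the gradient directions are uniformly Lipschitz.}
At a noncritical point $y$ put $\lambda=\|dw\|$ and $\theta=dw/\lambda$, so that $\theta(\bar\theta)=1$. Fix a unit vector $v\in\ker\theta$ and put $\beta=\nabla^2w(v,\bar\theta)/\lambda$. We claim that $\beta=O(1)$.

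Let $\gamma(z;y,v)$ be the $\mathcal D$-geodesic with initial data $(y,v)$. There is a locally uniform $\delta>0$ such that it is defined for $|z|\le\delta$, with $\partial_v\gamma=zM(z)$ and $\|M(z)-I\|\le\frac12$. Varying $v$ within $\ker\theta$ does not change $w\circ\gamma$. So $dw_{\gamma(z)}=\kappa(z)\,\theta\circ M(z)^{-1}$ for a holomorphic function $\kappa$. Now vary the initial data by
\[
y_\epsilon=y+\epsilon\bar\theta,\qquad
v_\epsilon=v-\frac{dw_{y_\epsilon}(v)}{dw_{y_\epsilon}(\bar\theta)}\,\bar\theta\ \in\ \ker dw_{y_\epsilon}.
\]
Then $\partial_\epsilon v_\epsilon=-\beta\bar\theta$ at $\epsilon=0$. Differentiating $w(\gamma(z;y_\epsilon,v_\epsilon))=w(y_\epsilon)$ gives
\[
\kappa(z)\Big[\theta\big(M(z)^{-1}\partial_y\gamma\;\bar\theta\big)-\beta z\Big]=\lambda\neq0 .
\]
The bracket therefore has no zero in $|z|\le\delta$. Its first term is $O(1)$, so Rouch\'e's theorem bounds $|\beta|\delta$. This proves the claim.

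Together with \eqref{eq:tt}, the claim gives
\begin{equation}\label{eq:hess}
w_{ik}=a\,\theta_i\theta_k+E_{ik},\qquad a=\nabla^2w(\bar\theta,\bar\theta),\qquad E=O(\lambda).
\end{equation}
So the map $\Gamma_s:y\mapsto[dw_s(y)]\in\mathbb P^2(\C)$ has derivative $O(1)$ in the Fubini--Study metric. The critical set of $w_s$ has real codimension at least two, so almost every segment avoids it. Hence $\Gamma_s$ extends to $\Omega$ with local Lipschitz constants independent of $s$. The extension is holomorphic by Riemann's theorem. Comparison with a nearby noncritical point shows that $\Gamma_s(y)$ is also continuous in $s\neq0$.

\paragraph{Step 3: the heat equation bounds the remaining derivative.}
Apply $\Delta-\partial_t$ to $B(du_\mu,du_\mu)=0$. The third derivatives cancel, leaving
\[
2B^{ij}w_{ik}w_{jk}+4(\partial_kB^{ij})w_{ik}w_j+(\Delta B^{ij})w_iw_j=0,
\]
an identity that extends to complex $(y,s)$. Substitute \eqref{eq:hess}. Since $B(\theta,\theta)=0$, equation \eqref{eq:d1} gives $2B^{ij}\theta_j\theta_kE_{ik}=-\lambda C(\theta)$. The three terms are thus $-2a\lambda C(\theta)+O(\lambda^2)$, $\;4a\lambda C(\theta)+O(\lambda^2)$ and $O(\lambda^2)$. Therefore $aC(\theta)=O(\lambda)$, and
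\begin{equation}\label{eq:freq}
|C(\Gamma_s)|\;\|\nabla^2w_s\|=O(\|dw_s\|).
\end{equation}
Here $|C|$ is evaluated on unit representatives. By continuity, \eqref{eq:freq} also holds at critical points.

\paragraph{Step 4: behavior as $s\to\infty$.}
Suppose now that $C(dw)\not\equiv0$. Since $\mu$ is not a point mass, we can choose a real point $y_0\in\Omega$ that lies outside the convex hull of the support, is not equidistant from all points of the support, and has $C(dw_s(y_0))\not\equiv0$ in $s$.

Cancelling common zeros in $dw_s(y_0)$ gives a holomorphic map $\zeta$ from $\C$ to the smooth conic $\{B(y_0)=0\}\cong\mathbb P^1(\C)$. It equals $\Gamma_s(y_0)$ for $s\ne0$. The cubic $C_{y_0}$ does not vanish on the whole conic, so it cuts out a finite set $\mathcal Z$. We claim that every limit point of $\zeta(s)$ as $|s|\to\infty$ lies in $\mathcal Z$.

Suppose not. By Step 2 and the Arzel\`a--Ascoli theorem, there are $s_j\to\infty$ with $s_j/|s_j|\to\omega$ such that $\Gamma_{s_j}$ converges locally uniformly on $\Omega$ to a holomorphic map $\Gamma$ with $C(\Gamma(y_0))\ne0$. The set $\Omega'=\{y\in\Omega:C(\Gamma(y))\ne0\}$ is the complement of a proper analytic subset of $\Omega$, so it is connected, open and dense in $\C^3$. On each compact subset of $\Omega'$, \eqref{eq:freq} bounds $\|\nabla^2w_{s_j}\|$ by a constant times $\|dw_{s_j}\|$ for large $j$.

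Fix a closed ball $K\subset\Omega'$. For any $y_1\in\Omega'$, Gronwall's inequality along paths from $y_1$ and \eqref{eq:upper} give
\[
\limsup_j\frac1{|s_j|}\log\sup_K\|dw_{s_j}\|\le-\operatorname{Re}(\omega\,y_1\cdot y_1)+2R\|y_1\|+R^2 .
\]
As $\Omega'$ is dense, the right side can be made arbitrarily negative, so the left side is $-\infty$. On balls concentric with $K$, the quantity $\log\sup\|dw_{s_j}\|$ is convex in the logarithm of the radius, by the three-circles theorem. By \eqref{eq:upper} it is at most a constant times $|s_j|$ on each fixed ball. Hence the left side is $-\infty$ for every ball in $\C^3$.

This contradicts \eqref{eq:lower}. On that contour $s\,y\cdot y=|s|\|y\|^2=|x|^2$. Where $\|y\|\ge4R+1$, the exponent in \eqref{eq:upper} is at most $-|x|^2/4$, so this part of the integral tends to zero. The remaining part has volume $O(|s_j|^{3/2})$ and an exponentially small integrand. The claim follows.

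\paragraph{Step 5: conclusion.}
By the claim and the Casorati--Weierstrass theorem, $\zeta$ is rational. Its image is not contained in $\mathcal Z$, so $\zeta^{-1}(\mathcal Z)$ is finite. If $s\ne0$ and $\zeta(s)\notin\mathcal Z$, then $dw_s(y_0)\ne0$, since otherwise \eqref{eq:freq} and Gronwall's inequality would make $w_s$ constant. So $dw_s(y_0)$ is a polynomial vector in $s$ times an entire function with finitely many zeros.

Choose $v\in\R^3$ with $(x-y_0)\cdot v>0$ on the support. The function
\[
\frac{dw_s(y_0)(v)}{2s}=\int (x-y_0)\cdot v\ e^{-s|x-y_0|^2}\,d\mu(x)
\]
is nonzero and has exponential type and finitely many zeros. By Hadamard's theorem it is a polynomial times $e^{-cs}$. It is bounded on the imaginary axis, so $c$ is real and the polynomial is constant. Uniqueness of Laplace transforms now gives $|x-y_0|^2=c$ on the support, contrary to the choice of $y_0$.\qed

\subsection{First Integrals: Proof of Proposition~\ref{prop:B}}

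Change variables to $\xi=2sy$. Then
\[
f=-\frac{\xi\cdot\xi}{4s}+\log Z,\qquad Z(\xi,s)=\int e^{\xi\cdot x-s|x|^2}d\mu(x),
\]
and $Z$ is entire on $\C^4$. Every $y$-derivative of $f$ of positive order is meromorphic in $(\xi,s)$ on all of $\C^4$, including along $s=0$, although $w$ itself is not. The next lemma says that no function of this class can be a nontrivial first integral of the level sets of $w$.

\begin{lemma}\label{lem:first}
Suppose $\mu$ has mean zero and is not rotation-invariant. If $b(\xi,s)$ is meromorphic on $\C^4$ and $db\wedge df=0$, where $d$ acts on $\xi$, then $b$ depends only on $s$.
\end{lemma}

\begin{proof}
Write $b$ as a quotient of entire functions and expand it as a formal Laurent series in $s$, with coefficients meromorphic on $\C^3$. Suppose $db\ne0$. After subtracting the initial terms that are constant in $\xi$ and multiplying by a power of $s$, we have $b=b_0+sb_1+\cdots$ with $db_0\ne0$.

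Let $\varrho=\xi\cdot\xi$ and $F=Z(\cdot,0)$. The hypothesis is $db\wedge(d\varrho-4s\,dZ/Z)=0$. At order zero it gives $db_0=c\,d\varrho$, where $c\ne0$ is meromorphic and $dc\wedge d\varrho=0$. At order one it gives $(db_1+4c\,dF/F)\wedge d\varrho=0$. For every infinitesimal rotation $X$ we thus have $Xc=0$ and
\[
XF/F=X\big(-b_1/(4c)\big).
\]
By Lemma~\ref{lem:pole}, $XF/F$ is entire. Integrating along the flow of $X$ shows that $F(O\xi)/F(\xi)$ is entire and zero-free for each $O\in SO(3)$. For fixed $\xi$, the functions $z\mapsto F(zO\xi)$ and $z\mapsto F(z\xi)$ then have exponential type and the same zeros. Both have value $1$ and derivative $0$ at the origin, so they are equal by Hadamard's theorem. Thus the Laplace transform $F$ of $\mu$ is rotation-invariant, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:B}]
By \eqref{eq:cone}, $B(df,df)=0$ and $Lf=0$. Differentiating in $s$ and using \eqref{eq:heat} gives $B(df,dA)=0$ and $LA=0$. We have $df\wedge dA\not\equiv0$, since otherwise the direction of $df$ would not depend on $s$ and the rank would be one.

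Work on a small real open set of $(y,s)$, with $s>0$ and $y\in\Omega$, where $df\wedge dA\ne0$. There $df$ and $dA$ span the $B$-orthogonal complement of $df$. By Proposition~\ref{prop:A} this complement contains $dG$, so $G=g(f,A,s)$ for an analytic function $g$. The chain rule gives
\[
LG=g_{AA}\,B(dA,dA).
\]
A nondegenerate form in three variables does not vanish on a plane, so $B(dA,dA)\ne0$. If $LG\equiv0$, it follows that
\[
G=a(f,s)+b(f,s)\,A .
\]
The coefficients are determined by $df\wedge dG=b\;df\wedge dA$ and $a=G-bA$. They are rational expressions in the $y$-derivatives of $f$ of positive order, so they extend meromorphically in $(\xi,s)$ to $\C^4$. The identities $da\wedge df=db\wedge df=0$ extend with them. By Lemma~\ref{lem:first}, $a$ and $b$ depend only on $s$.

Fix one of the real values of $s$ above. By analyticity, $G=a+b(G+\Delta f)$ on all of $\R^3$. Now
\[
\nabla f=-2sy+2s\nabla_\xi\log Z,\qquad \Delta f=-6s+4s^2\Delta_\xi\log Z .
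\]
Here $\nabla_\xi\log Z$ and $\Delta_\xi\log Z$ are the mean and total variance of a probability measure with the same support as $\mu$. Both are bounded, and the variance is positive. So $G$ is unbounded while $\Delta f$ is bounded, which forces $b=1$ and makes $\Delta f$ constant. Then $\nabla_\xi\log Z$ is a bounded vector field on $\R^3$ with constant positive divergence. The divergence theorem on a large ball rules this out.
\end{proof}

\section{Proofs for Section~\ref{sec:cons}}\label{app:cons}

\subsection{Pooled Classifiers}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Give measures the weak topology. On shapes supported in a fixed ball, $\HFS(\mu)$ is jointly continuous in $\mu$ and the schedule, and congruence is a closed relation. By inner regularity, the random shape lies almost surely in a countable union $\mathcal K$ of compact sets of densities, each set supported in one ball.

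Call a pair $(\mu,\text{schedule})$ with $\mu\in\mathcal K$ \emph{bad} if some non-congruent $\mu'\in\mathcal K$ has the same $\HFS$. The bad pairs are the projection of a $\sigma$-compact set, so they form a Borel set. By Theorem~\ref{thm:main} and Fubini's theorem, for almost every schedule the random shape is almost surely not bad. Fix such a schedule.

For each label $c$, choose a compact set $\mathcal K_c\subset\mathcal K$ of shapes that have label $c$ and are not bad. We can do this so that all supports lie in one ball and the total probability exceeds $1-\varepsilon/2$. MLPs are uniformly dense in the continuous functions on compact sets. So for $\mu\in\mathcal K_c$ and $\mu'\in\mathcal K_{c'}$ with $c\ne c'$, some MLP has different means under $\HFS(\mu)$ and $\HFS(\mu')$. By compactness, finitely many MLPs serve for all such pairs. Stack them into $M_1$.

The continuous map $\mu\mapsto\int M_1\,d\HFS(\mu)$ sends the $\mathcal K_c$ to disjoint compact sets. Choose $M_2$ to classify neighborhoods of these sets correctly. The pooled vector of $X$ is the value of this map at the empirical measure, which converges weakly to $\mu$ almost surely. Hence the error probability is at most $\varepsilon$ for large $m$.
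\end{proof}

\subsection{The Six-Dimensional Example}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
On $\C^3$ we have $\Delta|z\cdot z|^2=16|z|^2$ and $\Delta|z|^4=32|z|^2$, so $h$ is harmonic. View $z$ as the real $3\times2$ matrix with columns $\operatorname{Re}z$ and $\operatorname{Im}z$. Let $x_1\ge x_2\ge0$ be its singular values, and write $(x_1,x_2)=r(\cos\vartheta,\sin\vartheta)$ with $0\le\vartheta\le\pi/4$. Then $|z\cdot z|=x_1^2-x_2^2$ and $h=r^4\cos4\vartheta$.

So $1\pm h$ are nonnegative on the unit ball and have equal integrals. Call the normalized measures $\mu_\pm$. Convolution with a radial kernel preserves the angular factor of a spherical harmonic, so
\[
u_{\mu_\pm}=a(r,t)\pm b(r,t)\cos4\vartheta .
\]
The reflection $\iota:\vartheta\mapsto\pi/4-\vartheta$ exchanges the two fields and the two densities. The image of Lebesgue measure under the singular value map is a constant multiple of $x_1x_2(x_1^2-x_2^2)\,dx=\frac14r^4\sin4\vartheta\,dx$, which $\iota$ preserves. Hence $\iota$ carries the law of $(x_1,x_2)$ under $\mu_+$ to its law under $\mu_-$, and it matches $u$, $\dheat$ and $\tau$ at every scale.

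Let $g$ be a smooth $O(3)\times O(2)$-invariant function, regarded also as a function of $(x_1,x_2)$. Its gradient is equivariant. Differentiate the gradient along the orbit through a diagonal matrix with $x_1>x_2>0$. This shows that the matrix units $E_{31}$, $E_{32}$ and the combinations $E_{12}\pm E_{21}$ are eigenvectors of the Hessian, with eigenvalues
\[
\frac{g_1}{x_1},\qquad\frac{g_2}{x_2},\qquad\frac{g_1-g_2}{x_1-x_2},\qquad\frac{g_1+g_2}{x_1+x_2}.
\]
The other two eigenvalues are those of the planar Hessian of $g$. The four quotients are $v\cdot\nabla g/(v\cdot x)$, with $v$ spanning one of the four lines at angles in $\frac\pi4\mathbb Z$. The reflection $\iota$ is an isometry that permutes these lines, so it matches the log-Hessian spectra too. Therefore $\HFS(\mu_+)=\HFS(\mu_-)$.

A rigid motion taking $\mu_+$ to $\mu_-$ would preserve the unit ball, so it would be linear. It would map the cone $\{h=r^4\}$ onto the cone $\{h=-r^4\}=\{z\cdot z=0\}$. The first cone contains the subspace $\R^3$. By polarization, a real subspace of the second spans a totally isotropic complex subspace of $\C^3$, so its real dimension is at most two. Thus $\mu_+$ and $\mu_-$ are not congruent.

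For $n>6$, take the product of $\mu_\pm$ with the uniform measure on a ball in $\R^{n-6}$. Under products the fields multiply and the log-Hessian spectra combine, so the signatures still agree. If the ball is large, its covariance eigenvalue exceeds those of $\mu_\pm$. Any congruence of the products then respects the two factors, so none exists.
\end{proof}

\end{document}
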